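\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}\newcommand{\DD}{\mathbb D}
\newcommand{\tT}{\mathcal T}\newcommand{\tU}{\mathcal U}
\newcommand{\tV}{\mathcal V}\newcommand{\tW}{\mathcal W}
\newcommand{\tY}{\mathcal Y}\newcommand{\tZ}{\mathcal Z}
\newcommand{\tE}{\mathcal E}\newcommand{\tF}{\mathcal F}
\newcommand{\tG}{\mathcal G}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\mm}{\star_{\mathbf M}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

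\title[Low-rank approximation under arbitrary tubal products]{Existence of Best Low-Rank Approximations and Eckart--Young Theorems for Arbitrary Bilinear Products of Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Every bilinear product of finite-dimensional real tubes induces a product of third-order tensors and a notion of rank.
We determine which products support low-rank approximation at all sizes and ranks, without assuming associativity, commutativity, an identity or an involution.
After annihilators and unused output directions are discarded, there are three levels.
Best approximations always exist if and only if the product is the tensor product of two projective modules over a hereditary algebra.
Every tensor has a decomposition whose truncations are optimal up to a constant factor if and only if the product is, in suitable coordinates, a direct sum of real, complex and quaternion matrix multiplications.
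The factor can be taken to be one in the Frobenius norm if and only if the output coordinates can be chosen orthonormal.
In particular, the $\mm$-products are the only commutative products with an identity for which best low-rank approximations always exist.
\end{abstract}
\maketitle

\section{Introduction}

The Eckart--Young theorem~\cite{EY} contains two assertions about the problem
\[
\min_{\rank(\mat Y)\le r}\|\mat X-\mat Y\|_F .
\]
The minimum is attained, and minimizers for all $r$ can be read off as the partial sums of one decomposition of $\mat X$.
For tensors under the CP rank, even the first assertion is false~\cite{dSL}.

The tubal framework~\cite{KM,KKA,KHAN} recovers both assertions by changing the notion of rank.
One chooses a multiplication of tubes, multiplies tensors as matrices with tube entries, and measures rank by the inner size of a factorization.
The usual choice is $a\mm b=\mat M^{-1}(\mat Ma\odot\mat Mb)$, where $\mat M$ is invertible and $\odot$ is the entrywise product.
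Truncations of the associated SVD are optimal when $\mat M$ is a multiple of a unitary matrix~\cite{KHAN}.
Mor~\cite{Mor} proved that its multirank truncations are optimal exactly when $\mat M=\mat D\mat Q$, with $\mat D$ real diagonal and $\mat Q$ unitary.

Two results reach beyond this family.
Avron and Mor~\cite[Theorem 11]{AM} showed that a product which is associative, commutative, unital and von Neumann regular is a $\mm$-product.
Hoyos and Kileel~\cite[Theorems 3.6 and 4.2]{HK} considered associative unital algebras with an involution.
They characterized those over which every matrix has an SVD, and the inner products for which ordered SVDs have optimal truncations.
This is the closest work to ours, and it includes the group algebras of~\cite{Hetal}.

These results assume algebraic axioms, and the optimality results also prescribe the decomposition.
Neither is needed to pose the approximation problem.
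It makes sense for octonions, for zero-padded convolution and for redundant transforms, and one would accept any decomposition with good truncations.
This leads to the question:
\begin{flushright}
\emph{For which bilinear products do best low-rank approximations exist,\\ and for which can they be obtained by truncation?}
\end{flushright}

\subsection{Contributions}
We answer both parts for all finite-dimensional real bilinear products, when the properties are required at all sizes and ranks.
The products are normalized to be \emph{reduced}, meaning that they have no annihilators and their values span the output space.

Theorem~\ref{thm:exist}, the main result, characterizes the existence of best approximations in terms of hereditary algebras.
Theorem~\ref{thm:quasi} shows that truncation is optimal up to some finite factor only for direct sums of matrix multiplications.
Theorem~\ref{thm:exact} identifies the inner products for which that factor is one.
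For products on $\RR^n$ with an identity, the first two theorems give the following (Corollary~\ref{cor:unital}).
\begin{itemize}
\item An Eckart--Young theorem with any finite constant forces the product to be associative and semisimple.
\item An associative product has best approximations if and only if the algebra is hereditary.
\item A commutative product has best approximations if and only if it is a $\mm$-product.
\end{itemize}
The last statement replaces the associativity and regularity axioms of~\cite{AM} by the solvability of the approximation problem.
For rational data, all three criteria can be tested in polynomial time.

Closedness of low-rank sets was previously classified for homogeneous complex varieties~\cite{PT}, and was studied for matrix factorizations with fixed supports in~\cite{LRG}.
Our proofs use several known ideas.
The adjoint algebra of a bilinear map is a standard invariant; see~\cite{Wilson}.
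For a ring, the splitting condition of Definition~\ref{def:split} is the one that defines the weakly semihereditary rings of Bergman and Cohn, and it is classical that hereditary rings satisfy it~\cite[Chapter 2]{Cohn}.
We also use the dimension count of Flanders and Wimmer~\cite{FW} for Roth's theorem~\cite{Roth}, and a least-norm argument in the style of Kempf and Ness~\cite{KN}.
Sufficiency in Theorems~\ref{thm:quasi} and~\ref{thm:exact} is the known blockwise SVD argument~\cite{KHAN,Hetal,HK}.

\section{Preliminaries and Notation}

All vector spaces, algebras and modules are finite-dimensional over $\RR$.
An \emph{algebra} is associative and has an identity, whereas a \emph{product} is only assumed to be bilinear.

\subsection{Algebras and Modules}
We use the following standard facts about an algebra $\Gamma$; see~\cite{ARS}.
\begin{enumerate}
\item[(F1)] A module is \textbf{projective} if it is a direct summand of a free module.
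Surjections onto projective modules split, and tensoring with a projective module preserves injectivity.
The indecomposable summands of a module and their multiplicities are unique up to isomorphism.
Each indecomposable projective right module is isomorphic to $e\Gamma$ for an idempotent $e$.
\item[(F2)] $\Gamma$ is \textbf{hereditary} if all submodules of projective right modules are projective.
This is equivalent to the same condition for left modules, and to projectivity of the radical of $\Gamma$.
Examples are semisimple algebras, path algebras of finite acyclic directed graphs, and matrix algebras over these.
\item[(F3)] $\Gamma$ is \textbf{semisimple} if and only if $\Gamma\cong\prod_j\DD_j^{k_j\times k_j}$ with $\DD_j\in\{\RR,\CC,\HH\}$.
Its right modules then have the form $\bigoplus_j\DD_j^{a_j\times k_j}$, and its left modules the form $\bigoplus_j\DD_j^{k_j\times b_j}$.
\item[(F4)] Over a hereditary algebra, a nonzero homomorphism from an indecomposable projective module to a projective module is injective.
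Indeed, its image is projective, so its kernel is a direct summand.
\end{enumerate}

\subsection{Tensors under an Arbitrary Product}
A \textbf{product} is a nonzero bilinear map $\star\colon A\times B\to C$.
In the tubal framework $A=B=C=\RR^n$, but it is useful to let the spaces differ.
Throughout,
\[
\alpha=\dim A,\qquad \beta=\dim B,\qquad n=\max(\alpha,\beta).
\]
A tensor is a matrix with entries in one of these spaces.
For $\tU\in A^{m\times r}$ and $\tV\in B^{r\times p}$, put $(\tU\star\tV)_{ij}=\sum_k\tU_{ik}\star\tV_{kj}$, and define
\[
X_r=X_r(m,p)=\{\tU\star\tV:\ \tU\in A^{m\times r},\ \tV\in B^{r\times p}\}\subseteq C^{m\times p}.
\]
The \textbf{rank} of $\tT$ is the least $r$ with $\tT\in X_r$.
For a $\mm$-product this is the t-rank.
We fix inner products on the three spaces and write
\[
\|\tT\|^2=\sum_{i,j}\|\tT_{ij}\|^2,\qquad d_r(\tT)=\inf_{\tY\in X_r}\|\tT-\tY\|.
\]

The product is \textbf{reduced} if $a\star B=0$ implies $a=0$, if $A\star b=0$ implies $b=0$, and if the elements $a\star b$ span $C$.
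Any product becomes reduced when we factor the annihilators out of $A$ and $B$ and shrink $C$.
This does not change the sets $X_r$.

\begin{definition}
A product is \textbf{well-posed} if the infimum $d_r(\tT)$ is attained for all $m,p,r$ and all $\tT\in C^{m\times p}$.
Equivalently, all the sets $X_r(m,p)$ are closed.

It has the \textbf{Eckart--Young property with constant $K$} at size $m\times p$ if every $\tT\in C^{m\times p}$ is a sum $\tZ_1+\tZ_2+\cdots$ of elements of $X_1$, finitely many of them nonzero, such that
\begin{equation}\label{eq:EY}
\|\tT-(\tZ_1+\dots+\tZ_r)\|\le K\,d_r(\tT)\qquad\text{for all }r\ge1 .
\end{equation}
\end{definition}

Both closedness of $X_r(m,p)$ and property~\eqref{eq:EY} pass to smaller sizes.
To see this, pad with zeros, and note that deleting rows and columns increases neither rank nor norm.

\begin{definition}\label{def:block}
A product is a \textbf{block matrix product} if there are linear isomorphisms
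\[
A\cong\bigoplus_j\DD_j^{a_j\times k_j},\qquad
B\cong\bigoplus_j\DD_j^{k_j\times b_j},\qquad
\Phi\colon C\xrightarrow{\ \cong\ }\bigoplus_j\DD_j^{a_j\times b_j},
\]
with $\DD_j\in\{\RR,\CC,\HH\}$ and $a_j,k_j,b_j\ge1$, under which $\star$ is matrix multiplication in each block.
The target of $\Phi$ carries its usual Frobenius norm.
\end{definition}

\subsection{The Adjoint Algebra}
The \textbf{adjoint algebra} $\Lambda$ of $\star$ consists of all pairs $x$ of linear maps, written $a\mapsto ax$ on $A$ and $b\mapsto xb$ on $B$, such that
\[
(ax)\star b=a\star(xb)\qquad\text{for all }a\in A,\ b\in B.
\]
It is an algebra under composition, $A$ is a right $\Lambda$-module and $B$ is a left $\Lambda$-module.
The product induces a linear map
\begin{equation}\label{eq:can}
A\otimes_\Lambda B\longrightarrow C,\qquad a\otimes b\longmapsto a\star b .
\end{equation}
If $\star$ is reduced, then~\eqref{eq:can} is onto and each map of a pair determines the other, so $A$ and $B$ are faithful modules.
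Writing linear maps in blocks shows that the product $A^{1\times r}\times B^{r\times1}\to C$ has adjoint algebra $\Lambda^{r\times r}$.

\begin{definition}\label{def:split}
A product \textbf{splits at rank $r$} if, for all $m,p$ and all $\tU\in A^{m\times r}$, $\tV\in B^{r\times p}$ with $\tU\star\tV=0$, there is an idempotent $e\in\Lambda^{r\times r}$ such that $\tU e=\tU$ and $e\tV=0$.
\end{definition}
Replacing $e$ by $1-e$ shows that the two factors play symmetric roles in this definition.

We call $\tU\in A^{r\alpha\times r}$ \textbf{full} if its rows form a real basis of $A^{1\times r}$.
Likewise, $\tV\in B^{r\times r\beta}$ is full if its columns form a real basis of $B^{r\times 1}$.
A tensor is \textbf{concise} if its rows are linearly independent over $\RR$ and so are its columns.
Two tensors are \textbf{equivalent} if they differ by left and right multiplication by invertible real matrices.

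\begin{lemma}\label{lem:full}
Let $\star$ be reduced, and let $\tU,\tV$ be full, with inner size $r$.
\begin{enumerate}
\item $\tU\star\tV$ is concise, and every concise element of $X_r(r\alpha,r\beta)$ is equivalent to it.
\item If $\tU\star\tV=\tU'\star\tV'$ with inner size $r$, then $\tU'=\tU g$ and $\tV'=g^{-1}\tV$ for an invertible $g\in\Lambda^{r\times r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A dependence among the rows of $\tU\star\tV$ would give a nonzero $u\in A^{1\times r}$ with $u\star B^{r\times1}=0$, which is impossible.
The same holds for columns.
Conversely, if $\tU'\star\tV'\in X_r(r\alpha,r\beta)$ is concise, then the rows of $\tU'$ and the columns of $\tV'$ are independent, so both factors are full.
Two bases differ by an invertible real matrix, and (1) follows.

In (2), let $f$ be the linear bijection sending each row $\tU_i$ to $\tU'_i$, and let $f'$ send each column $\tV'_j$ to $\tV_j$.
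Then $f(\tU_i)\star\tV'_j=\tU_i\star f'(\tV'_j)$ for all $i,j$.
Hence $g=(f,f')$ is an invertible element of $\Lambda^{r\times r}$.
\end{proof}

\section{Results}

\begin{theorem}[Existence of best approximations]\label{thm:exist}
For a reduced product, the following are equivalent.
\begin{enumerate}
\item The product is well-posed.
\item The set $X_n(n^2,n^2)$ is closed.
\item $\Lambda$ is hereditary, $A$ and $B$ are projective $\Lambda$-modules, and~\eqref{eq:can} is bijective.
\item For some hereditary algebra $\Gamma$, the spaces $A$ and $B$ are projective right and left $\Gamma$-modules, and $a\otimes b\mapsto a\star b$ defines an isomorphism $A\otimes_\Gamma B\to C$.
\end{enumerate}
\end{theorem}

In the next two theorems, $N=\max(n^2,3n)$.

\begin{theorem}[Optimality up to a constant]\label{thm:quasi}
For a reduced product, the following are equivalent.
\begin{enumerate}
\item The Eckart--Young property holds at all sizes with one finite constant.
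\item The Eckart--Young property holds at size $N\times N$ with some finite constant.
\item $\Lambda$ is semisimple and~\eqref{eq:can} is bijective.
\item The product is a block matrix product.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact optimality]\label{thm:exact}
For a reduced product and an inner product on $C$, the following are equivalent.
\begin{enumerate}
\item The Eckart--Young property holds at all sizes with $K=1$.
\item The Eckart--Young property holds at size $N\times N$ with $K=1$.
\item $\Lambda$ is semisimple, \eqref{eq:can} is bijective, and the algebras $\End_\Lambda(A)\otimes1$ and $1\otimes\End_\Lambda(B)$ of operators on $C$ are each closed under taking adjoints with respect to the inner product.
\item The product is a block matrix product for which $\Phi$ can be chosen to be an isometry.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (2) of Theorem~\ref{thm:quasi} does not depend on the norm on $C^{N\times N}$.
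An Eckart--Young theorem at this size in any norm, for example a spectral norm, therefore forces a block matrix product.
We make no claim about products that behave well only at smaller sizes.
\end{remark}

Theorem~\ref{thm:exist} rests on a criterion that treats one rank at a time.

\begin{theorem}\label{thm:rank}
For a reduced product and a fixed $r\ge1$, the following are equivalent.
\begin{enumerate}
\item $X_r(m,p)$ is closed for all $m,p$.
\item $X_r(r\alpha,r\beta)$ is closed.
\item The product splits at rank $r$.
\item For all $m,p$ there is a constant $c$ such that every $\tT\in X_r(m,p)$ has a factorization $\tU\star\tV$ of inner size $r$ with $\|\tU\|^2+\|\tV\|^2\le c\|\tT\|$.
\end{enumerate}
\end{theorem}

In all four theorems, (1)$\Rightarrow$(2) is immediate.
We first show that the algebraic conditions are sufficient.

\subsection{Sufficiency}
The first two lemmas do not require the product to be reduced.

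\begin{lemma}\label{lem:bounded}
In Theorem~\ref{thm:rank}, \textup{(3)$\Rightarrow$(4)$\Rightarrow$(1)}.
\end{lemma}
\begin{proof}
Each $\tT\in X_r$ has a factorization of inner size $r$ that minimizes $\|\tU\|^2+\|\tV\|^2$, and the minimum is positively homogeneous of degree one in $\tT$.
If (4) fails, there are therefore minimizing factorizations with
\[
\|\tU_i\|^2+\|\tV_i\|^2=1,\qquad \tU_i\star\tV_i\to0 .
\]
Pass to a subsequence converging to $(\tU,\tV)$.
Then $\tU\star\tV=0$, so (3) provides an idempotent $e$ with $\tU e=\tU$ and $e\tV=0$.
The invertible element $g=\frac12e+2(1-e)$ satisfies $\tU g=\frac12\tU$ and $g^{-1}\tV=\frac12\tV$.
Thus $(\tU_ig)\star(g^{-1}\tV_i)$ is another factorization of $\tU_i\star\tV_i$, and $\|\tU_ig\|^2+\|g^{-1}\tV_i\|^2\to\frac14$.
This contradicts minimality.

Under (4), a convergent sequence in $X_r$ has bounded factors.
A convergent subsequence of the factors gives a factorization of the limit.
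\end{proof}

\begin{lemma}\label{lem:hered}
A product satisfying condition \textup{(4)} of Theorem~\ref{thm:exist} splits at every rank, and hence is well-posed.
\end{lemma}
\begin{proof}
Suppose that $\tU\star\tV=0$.
The homomorphism $\Gamma^r\to A^m$, $x\mapsto\tU x$, has projective image by (F2).
Its kernel is therefore $(1-e)\Gamma^r$ for an idempotent $e\in\Gamma^{r\times r}$.
So $\tU e=\tU$, and the homomorphism is injective on $e\Gamma^r$.
Tensoring with the projective module $B$ shows that $v\mapsto\tU\star v$ is injective on $eB^r$.
Since $\tU\star(e\tV)=\tU\star\tV=0$, we get $e\tV=0$.
The elements of $\Gamma$ act as elements of $\Lambda$, so the product splits.
Now apply Lemma~\ref{lem:bounded}.
\end{proof}

\begin{lemma}\label{lem:svd}
A block matrix product has the Eckart--Young property at all sizes with $K=\|\Phi\|\,\|\Phi^{-1}\|$.
\end{lemma}
\begin{proof}
Applying $\Phi$ to each entry identifies $C^{m\times p}$ with $\bigoplus_j\DD_j^{ma_j\times pb_j}$.
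It identifies $X_r$ with the tuples whose $j$-th matrix has rank at most $rk_j$ for every $j$.
Take an SVD of each matrix of $\Phi(\tT)$; see~\cite{Zhang} for $\HH$.
Let $\Phi(\tZ_i)$ consist of the singular terms numbered $(i-1)k_j+1,\dots,ik_j$ in block $j$.
Then $\tZ_i\in X_1$.
For every $\tY\in X_r$, the matrix Eckart--Young theorem gives
\[
\Big\|\tT-\sum_{i\le r}\tZ_i\Big\|
\le\|\Phi^{-1}\|\,\Big\|\Phi\Big(\tT-\sum_{i\le r}\tZ_i\Big)\Big\|
\le\|\Phi^{-1}\|\,\|\Phi(\tT-\tY)\|\le K\|\tT-\tY\| .\qedhere
\]
\end{proof}

This proves (4)$\Rightarrow$(1) in all four theorems.

\subsection{Necessity for the Existence of Best Approximations}
We will turn each relation $\tU\star\tV=0$ into a convergent curve in $X_r$.
The following version of Roth's theorem describes when its limit can stay in $X_r$.

\begin{lemma}\label{lem:roth}
Let $\tT_t=\left[\begin{smallmatrix}0&\tE\\ \tF&t\tG\end{smallmatrix}\right]$ have entries in $C$.
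For any tensor $\tT$ with entries in $C$, let $h(\tT)$ be the dimension of the space of pairs of real matrices $(\mat P,\mat Q)$ with $\mat P\tE=\tT\mat Q$.
Then equivalent tensors have the same value of $h$, and $h(\tT_1)\le h(\tT_0)$.
If equality holds, then $\tG=\mat Y\tE+\tF\mat Z$ for some real matrices $\mat Y,\mat Z$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:roth}.
\end{proof}

\begin{proof}[Proof of \textup{(2)$\Rightarrow$(3)} in Theorem~\ref{thm:rank}]
Let $\tU\star\tV=0$, and define
\[
B_0=\{v\in B^{r\times1}:\tU\star v=0\},\qquad
A_0=\{u\in A^{1\times r}:u\star B_0=0\}.
\]
The rows of $\tU$ lie in $A_0$ and the columns of $\tV$ lie in $B_0$.
It follows that each of $A_0,B_0$ is exactly the annihilator of the other.
Choose full tensors $\left[\begin{smallmatrix}\tU_1\\ \tU_2\end{smallmatrix}\right]$ and $[\tV_1\ \ \tV_2]$ such that the rows of $\tU_1$ are a basis of $A_0$ and the columns of $\tV_1$ are a basis of $B_0$.
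Put $\tE=\tU_1\star\tV_2$, $\tF=\tU_2\star\tV_1$ and $\tG=\tU_2\star\tV_2$.
For $t\ne0$,
\begin{equation}\label{eq:curve}
\tT_t=\begin{bmatrix}0&\tE\\ \tF&t\tG\end{bmatrix}
=\begin{bmatrix}\tU_1\\ t\,\tU_2\end{bmatrix}\star\begin{bmatrix}t^{-1}\tV_1&\tV_2\end{bmatrix}\in X_r(r\alpha,r\beta).
\end{equation}

We claim that $\tT_0$ is concise.
An element of $A_0$ that annihilates $\tV_2$ annihilates all of $B^{r\times1}$, so it is zero.
Thus the rows of $\tE$ are independent.
A combination of the columns of $\tV_2$ that is annihilated by $\tU_1$ belongs to $B_0$, so it is zero.
Thus the columns of $\tE$ are independent.
The same reasoning applies to $\tF$, which proves the claim.

By (2), $\tT_0\in X_r$.
Lemma~\ref{lem:full} then shows that $\tT_0$ is equivalent to $\tT_1$, and Lemma~\ref{lem:roth} gives $\tG=\mat Y\tE+\tF\mat Z$.
Replace $\tU_2$ by $\tU_2-\mat Y\tU_1$ and $\tV_2$ by $\tV_2-\tV_1\mat Z$.
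After this change, $\tU_2\star\tV_2=0$.

Let $A_1$ be the row span of $\tU_2$ and $B_1$ the column span of $\tV_2$.
Then $A^{1\times r}=A_0\oplus A_1$ and $B^{r\times1}=B_0\oplus B_1$, with $A_0\star B_0=A_1\star B_1=0$.
For $u=u_0+u_1$ and $v=v_0+v_1$, define $ue=u_0$ and $ev=v_1$.
We have $(ue)\star v=u_0\star v_1=u\star(ev)$, so $e$ is an idempotent of $\Lambda^{r\times r}$.
It satisfies $\tU e=\tU$ and $e\tV=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Since (3)$\Rightarrow$(4) is trivial, only (2)$\Rightarrow$(3) remains.
By Theorem~\ref{thm:rank}, the product splits at rank $n$.

Every element of $A\otimes_\Lambda B$ can be written as $\sum_{i=1}^nu_i\otimes v_i$.
We abbreviate this to $u\otimes v$, with $u$ a row and $v$ a column.
If $u\star v=0$, splitting gives $u\otimes v=ue\otimes v=u\otimes ev=0$.
Hence~\eqref{eq:can} is bijective.

Let $A'$ be a submodule of $A$, and choose $u\in A^{1\times n}$ whose entries span $A'$.
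Apply the splitting property to $u$ and a tensor whose columns span $\{v:u\star v=0\}$.
We obtain an idempotent $e$ with $ue=u$ such that $u\star v=0$ implies $ev=0$.
We claim that for $x\in\Lambda^n$,
\[
ux=0\iff ex=0 .
\]
If $ex=0$, then $ux=uex=0$.
If $ux=0$, then $u\star(xb)=0$ for all $b\in B$.
So $exb=0$ for all $b$, and $ex=0$ because $B$ is faithful.
It follows that $A'=u\Lambda^n\cong e\Lambda^n$ is projective.
In particular $A$ is projective, and by symmetry so is $B$.

Every submodule of $A^k$ is projective, by induction on $k$.
Indeed, its projection to the first coordinate has projective image, so it splits, and the kernel lies in $A^{k-1}$.
Since $A$ is faithful, $\Lambda$ embeds in a power of $A$, and hence so does every projective right module.
Thus $\Lambda$ is hereditary.
\end{proof}

\subsection{Necessity for the Optimality of Truncation}

\begin{lemma}\label{lem:vector}
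If $\Lambda$ is hereditary and not semisimple, there is a column $x\in\Lambda^2$ such that $fx\ne0$ for every idempotent $f\in\Lambda^{2\times2}$ whose kernel in $\Lambda^2$ is isomorphic to $\Lambda$.
\end{lemma}
\begin{proof}
Some indecomposable projective right module $P$ is not simple.
Its submodules are projective, so it contains an indecomposable projective module $P'\subsetneq P$.
Let $k\ge1$ be the multiplicity of $P$ as a summand of $\Lambda$.
Then $\Lambda^2$ has a direct summand $P^{k+1}$, which contains the submodule $P^k\oplus P'$.
Since $P'\not\cong P$, this submodule is isomorphic to a summand of $\Lambda$.
It is therefore generated by a single element $x$.

Suppose that $fx=0$.
Then $f$ vanishes on the first $k$ copies of $P$.
It is not injective on the last copy, so by (F4) it vanishes there too.
Thus $\ker f$ contains the summand $P^{k+1}$ of $\Lambda^2$, and so has $P^{k+1}$ as a summand.
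By the choice of $k$, we have $\ker f\not\cong\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
The implication (3)$\Rightarrow$(4) follows from (F3), because the tensor product of $\DD^{a\times k}$ and $\DD^{k\times b}$ over $\DD^{k\times k}$ is $\DD^{a\times b}$.
It remains to prove (2)$\Rightarrow$(3).

By~\eqref{eq:EY}, $d_r(\tT)=0$ implies $\tT\in X_r$.
So $X_n(n^2,n^2)$ is closed.
By Theorem~\ref{thm:exist}, $\Lambda$ is hereditary and~\eqref{eq:can} is bijective.
Suppose that $\Lambda$ is not semisimple, and take $x$ from Lemma~\ref{lem:vector}.
Let $\tU\in A^{2\alpha\times2}$, $\tV\in B^{2\times2\beta}$ and $w\in B^{1\times\beta}$ be full.
For $\varepsilon>0$, set
\[
\tT_\varepsilon=\tU\star[\,xw\ \ \varepsilon\tV\,]\in X_2(2\alpha,3\beta).
\]
Its first block is $(\tU x)\star w$, so $d_1(\tT_\varepsilon)\le\varepsilon\|\tU\star\tV\|$.
By~\eqref{eq:EY} with $r=1,2$, we have $\tT_\varepsilon=\tZ_1+\tZ_2$ with $\tZ_1,\tZ_2\in X_1$ and $\|\tZ_2\|=O(\varepsilon)$.

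The two terms form a factorization $\tT_\varepsilon=\tU'\star[\,\tW'\ \ \tV'\,]$ of inner size two.
Lemma~\ref{lem:full}, applied to the second block, gives $\tU'=\tU g$ and $\tV'=\varepsilon g^{-1}\tV$.
The first block then gives $\tU\star(g\tW'-xw)=0$, so $\tW'=g^{-1}xw$.
Consequently,
\[
\tZ_2=\tU\star[\,f_\varepsilon xw\ \ \varepsilon f_\varepsilon\tV\,],\qquad
f_\varepsilon=g\diag(0,1)g^{-1}.
\]
The linear maps $f\mapsto\tU\star(f\tV)$ on $\Lambda^{2\times2}$ and $y\mapsto\tU\star(yw)$ on $\Lambda^2$ are injective and do not depend on $\varepsilon$.
Therefore $f_\varepsilon$ stays bounded and $f_\varepsilon x\to0$ as $\varepsilon\to0$.

Along a subsequence, $f_\varepsilon$ converges to an idempotent $f$ with $fx=0$.
The element $q_\varepsilon=ff_\varepsilon+(1-f)(1-f_\varepsilon)$ tends to $1$ and satisfies $q_\varepsilon f_\varepsilon=fq_\varepsilon$.
Hence $f$ is conjugate to $f_\varepsilon$ for small $\varepsilon$, and $\ker f\cong\Lambda$.
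This contradicts the choice of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The implication (3)$\Rightarrow$(4) is a choice of orthonormal bases, carried out in Section~\ref{sec:normal}.
We prove (2)$\Rightarrow$(3).
By Theorems~\ref{thm:exist} and~\ref{thm:quasi}, the product is well-posed, $\Lambda$ is semisimple and~\eqref{eq:can} is bijective.

Let $u\in A^{\alpha\times1}$ and $w\in B^{1\times\beta}$ be full.
The subspace $H=u\star B$ of $C^\alpha$ has dimension $\beta$, and the columns of $u\star w$ are a basis of it.
Let $\Pi$ be the orthogonal projection onto $H$, applied to tensors column by column.
Fix any $u'\in A^{\alpha\times1}$, and put
\[
\tT_\varepsilon=\begin{bmatrix}u\star w&\varepsilon\,u'\star w\\0&\varepsilon\,u\star w\end{bmatrix}\in X_2,
\qquad
\tY=\begin{bmatrix}(1-\Pi)(u'\star w)\\ u\star w\end{bmatrix}.
\]
We first show that $\tY\in X_1$.
The tensor $\tT_\varepsilon-[\,0\ \ \varepsilon\tY\,]$ has all its columns in $H\oplus0$, so it lies in $X_1$.
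By~\eqref{eq:EY}, there is thus a tensor $\tZ_1=[\,\tZ'\ \ \varepsilon\tZ''\,]\in X_1$ with $\tT_\varepsilon-\tZ_1\in X_1$ and
\begin{equation}\label{eq:compare}
\left\|\begin{bmatrix}u\star w\\0\end{bmatrix}-\tZ'\right\|^2
+\varepsilon^2\left\|\begin{bmatrix}u'\star w\\u\star w\end{bmatrix}-\tZ''\right\|^2
\le\varepsilon^2\|\tY\|^2 .
\end{equation}
As $\varepsilon\to0$, the columns of $\tZ'$ converge to a basis of $H\oplus0$.
The tensor $\tZ''$ stays bounded, so it has a limit $\tZ''_0$ along a subsequence.
The columns of an element of $X_1$ span a real space of dimension at most $\beta$.
Hence the columns of $\tZ_0''$ lie in $H\oplus0$.
By~\eqref{eq:compare} and the uniqueness of orthogonal projections,
\[
\begin{bmatrix}u'\star w\\u\star w\end{bmatrix}-\tZ_0''=\tY .
\]
So $\tY$ is a limit of the last $\beta$ columns of $\varepsilon^{-1}(\tT_\varepsilon-\tZ_1)$.
Since $X_1$ is closed, $\tY\in X_1$.

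By Lemma~\ref{lem:full}, applied to the lower block, $\tY$ has a factorization with right factor $w$.
Reading off the upper block, we find $u''\in A^{\alpha\times1}$ such that
\[
\Pi(u'\star b)=u''\star b\qquad\text{for all }b\in B .
\]
Let $\rho\in\End_\Lambda(B)$, and let $S=1\otimes\rho$ act entrywise on $C^\alpha$.
Then $\Pi S(u'\star b)=u''\star\rho(b)=S\Pi(u'\star b)$.
The vectors $u'\star b$ span $C^\alpha$, so $S$ commutes with $\Pi$.
Its adjoint $S^\dagger$ then also commutes with $\Pi$, and preserves $H$.

Thus $S^\dagger(u\star b)=u\star\rho'(b)$ for a linear map $\rho'$ of $B$.
The entries of $u$ span $A$, so $S^\dagger(a\star b)=a\star\rho'(b)$ for all $a,b$.
For $x\in\Lambda$,
\[
a\star\rho'(xb)=S^\dagger\big((ax)\star b\big)=a\star\big(x\rho'(b)\big).
\]
Hence $\rho'\in\End_\Lambda(B)$ and $S^\dagger=1\otimes\rho'$.
Exchanging rows with columns gives the statement for $\End_\Lambda(A)$.
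\end{proof}

\section{Practical Implications}

We return to tubes, with $A=B=C=\RR^n$ and the Euclidean inner product.
By a $\mm$-product we mean one with $\mat M\in\CC^{n\times n}$ invertible and such that products of real tubes are real.

\begin{corollary}\label{cor:unital}
Let $\star$ be a product on $\RR^n$ with a two-sided identity.
\begin{enumerate}
\item It has the Eckart--Young property at all sizes with a finite constant if and only if it is associative and semisimple.
\item If it is associative, it is well-posed if and only if it is hereditary.
\item If it is commutative, it is well-posed if and only if it is a $\mm$-product.
\item If it is commutative, it has the Eckart--Young property at all sizes with $K=1$ if and only if it is a $\mm$-product with $\mat M=\mat D\mat Q$, where $\mat D$ is real diagonal and $\mat Q$ is unitary.
\end{enumerate}
\end{corollary}
\begin{proof}
A product with an identity $\mathbf 1$ is reduced.
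For $x\in\Lambda$, the defining relation gives $\mathbf 1x=x\mathbf 1=:c$, and then $ax=a\star c$ and $xb=c\star b$.
This identifies $\Lambda$ with
\begin{equation}\label{eq:nucleus}
\{c\in\RR^n:\ (a\star c)\star b=a\star(c\star b)\text{ for all }a,b\}.
\end{equation}
So $\star$ is associative exactly when $\dim\Lambda=n$.
In that case $\Lambda=(\RR^n,\star)$, the modules $A$ and $B$ are free of rank one, and~\eqref{eq:can} is bijective.
Theorems~\ref{thm:exist} and~\ref{thm:quasi} now give (2) and the ``if'' part of (1).

For the converse in (1), Theorem~\ref{thm:quasi} shows that $\Lambda$ is semisimple.
In the coordinates of (F3), the bijection $b\mapsto\mathbf 1\star b$ maps $\DD_j^{k_j\times b_j}$ onto $\DD_j^{a_j\times b_j}$.
Thus $a_j=k_j$ for all $j$, and $\dim\Lambda=\dim A=n$.

For (3), a $\mm$-product is commutative and associative and has no nonzero nilpotents.
It is therefore semisimple, and so well-posed.
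Conversely, let $\star$ be commutative and well-posed, and let $\lambda\in\End_\Lambda(A)$.
The operator $\lambda\otimes1$ on $C$ sends $a\star b$ to $\lambda(a)\star b$.
Taking $b=\mathbf 1$ shows that it equals $\lambda$.
Hence
\[
\lambda(a)\star b=\lambda(a\star b)=\lambda(b\star a)=a\star\lambda(b).
\]
So $(\lambda,\lambda)\in\Lambda$, and this element is central because $\lambda$ is $\Lambda$-linear.
It follows that the center of $\Lambda$ is $\End_\Lambda(A)$, and that a central element acts on $A$, $B$ and $C$ by the same map.
By symmetry, the center is also $\End_\Lambda(B)$.

Let $z$ be a primitive idempotent of the center.
Then $Az$ and $zB$ are indecomposable projective modules, say $Az\cong e\Lambda$ and $zB\cong\Lambda e'$ with idempotents $e,e'\in z\Lambda$.
Their tensor product is $zC\cong e\Lambda e'$.
Since $\dim zC=\dim zB$, we have $e\Lambda e'=\Lambda e'$.
So $z-e$ annihilates $B$, and $e=z$.
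Summing over $z$ gives $A\cong\Lambda$, so $\star$ is associative.
By (F4), each $z\Lambda$ has no zero divisors, and so is $\RR$ or $\CC$.
The $n$ algebra homomorphisms $(\RR^n,\star)\to\CC$ are then the rows of an invertible matrix $\mat M$ with $\star=\mm$.

For (4), by (3) we may assume that $\star=\mm$.
Both operator algebras in Theorem~\ref{thm:exact}(3) consist of the real matrices of the form $\mat M^{-1}\Delta\mat M$ with $\Delta$ diagonal, and their complex span consists of all matrices of this form.
This span is closed under adjoints exactly when its $n$ rank-one idempotents are Hermitian.
That means that the columns of $\mat M^{-1}$ are orthogonal, or equivalently that $\mat M\mat M^{H}$ is diagonal.
\end{proof}

Part (4) recovers the condition of~\cite{Mor}.
It shows that, when all sizes are considered, the condition is already necessary for the t-rank, and that no other decomposition can avoid it.

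The criteria involve only linear algebra, so a proposed product can be checked before it is used.

\begin{proposition}
Given rational structure constants of a reduced product and a rational Gram matrix on $C$, the conditions of Theorems~\ref{thm:exist}, \ref{thm:quasi} and~\ref{thm:exact} can be decided in polynomial time.
\end{proposition}
\begin{proof}
The algebras $\Lambda$, $\End_\Lambda(A)$ and $\End_\Lambda(B)$ are solution spaces of rational linear systems.
The radical of $\Lambda$ is the kernel of the trace form of its faithful action on $B$, and $\Lambda$ is semisimple exactly when the radical is zero.
The dimension of $A\otimes_\Lambda B$ is $\alpha\beta$ minus the rank of the relations $ax\otimes b-a\otimes xb$.
A module $P$ is projective exactly when the surjection $\Lambda^{\dim P}\to P$ given by a basis has a $\Lambda$-linear right inverse.
This is a linear system, which we solve for $A$, for $B$ and for the radical.
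Closure under adjoints is a subspace inclusion.
All these systems have polynomial size, and their ranks and solvability are the same over $\mathbb Q$ and over $\RR$.
\end{proof}

When a product is not well-posed, a small proportional increase of the rank does not capture the missing limits.

\begin{proposition}\label{prop:gap}
If a reduced product does not split at rank $r$, there is $\delta>0$ with the following property.
For every $k\ge1$, some tensor in the closure of $X_{kr}(kr\alpha,kr\beta)$ has rank at least $(1+\delta)kr$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:gap}.
\end{proof}

\section{Illustrations}

\subsection{Products without Best Approximations}
In each example we exhibit a relation for which no idempotent as in Definition~\ref{def:split} exists.
The tensor $\tT_0$ in~\eqref{eq:curve} then has no best approximation of that rank.

\emph{Truncated convolution.}
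For $\RR[s]/(s^n)$ with $n\ge2$, the algebra $\Lambda$ is $\RR[s]/(s^n)$ itself, and its only idempotents are $0$ and $1$.
The relation $s\star s^{n-1}=0$ does not split, so existence fails at rank one.
The same argument applies to the dual quaternions.

\emph{Redundant transforms.}
Let $c_1,\dots,c_q$ be nonzero tubes, no two of them parallel, and put $a\star b=\sum_ja_jb_jc_j$ for $a,b\in\RR^q$.
Then $X_r$ consists of the sums $\sum_j\mat X_j\otimes c_j$ with $\rank\mat X_j\le r$.
Testing the defining relation of $\Lambda$ on pairs of basis vectors shows that $\Lambda=\RR^q$, acting diagonally.
The product is therefore well-posed exactly when the $c_j$ are linearly independent.
A dependence $\sum_ja_jc_j=0$ gives the relation $a\star(1,\dots,1)=0$, so existence then fails at rank one.

\emph{Octonions and zero-padded convolution.}
For the octonions, \eqref{eq:nucleus} is $\RR$.
For multiplication of polynomials of degree less than $n$, where $n\ge2$, an element of $\Lambda$ is multiplication by a polynomial that preserves the degree bound.
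So again $\Lambda=\RR$.
Neither product has zero divisors, so both split at rank one, and best rank-one approximations exist.
For a non-scalar $a$, consider the relation $[\,a\ \ {-1}\,]\star[\,1\ \ a\,]^T=0$.
The only real matrix fixing $[\,a\ \ {-1}\,]$ is the identity, so existence fails at rank two.

\subsection{Well-Posed Products without an Eckart--Young Theorem}
Take a finite acyclic directed graph with at least one edge.
Index the entries of a tube by its paths, including those of length zero, and multiply by concatenation.
The resulting algebra is hereditary and not semisimple.
Best approximations exist at all sizes and ranks, but at size $N\times N$ no decomposition satisfies~\eqref{eq:EY} for all tensors with a finite constant.
The smallest case is the algebra of upper triangular $2\times2$ matrices, with tubes of length three.

\subsection{A Well-Posed Product That Is Not Associative}
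Commutativity is essential in Corollary~\ref{cor:unital}(3): well-posedness and an identity do not imply associativity.
Let $A$ consist of triples of real $3\times2$ matrices and $B$ of triples of real $2\times3$ matrices, and set
\[
(\mat U,\mat Z_1,\mat Z_2)\star(\mat V,\mat Y_1,\mat Y_2)
=(\mat U\mat Y_1+\mat Z_1\mat V,\ \mat U\mat Y_2+\mat Z_2\mat V).
\]
All three spaces have dimension $18$.
Let $\Gamma_0$ be the path algebra of two parallel edges from vertex $1$ to vertex $2$, with vertex idempotents $e_1,e_2$.
Our product is the tensor product of the projective modules $(e_1\Gamma_0)^{3\times2}$ and $(\Gamma_0e_2)^{2\times3}$ over $\Gamma=\Gamma_0^{2\times2}$.
It is well-posed by Lemma~\ref{lem:hered}.

With matrix units $\mat E_{ij}$, let $a_0=(\mat E_{11}+\mat E_{22},\mat E_{31},\mat E_{32})$, and let $b_0$ be the triple of transposes.
The maps $a\mapsto a\star b_0$ and $b\mapsto a_0\star b$ are bijective.
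Following Albert~\cite{Albert}, use them to identify $A$ and $B$ with $C$.
This gives a well-posed product on $\RR^{18}$ with identity $a_0\star b_0$.
If it were associative, $\End_\Lambda(A)$ would have dimension $18$.
But $\End_\Lambda(A)\subseteq\End_\Gamma(A)\cong(e_1\Gamma_0e_1)^{3\times3}=\RR^{3\times3}$, which has dimension $9$.

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:roth}}\label{sec:roth}
\begin{proof}
If $\tT'=\mat G\tT\mat H$ with $\mat G,\mat H$ invertible, then $(\mat P,\mat Q)\mapsto(\mat G\mat P,\mat H^{-1}\mat Q)$ is a bijection between the two solution spaces.
Thus $h(\tT')=h(\tT)$.

Split $\mat P$ and $\mat Q$ into two block rows each.
The equation $\mat P\tE=\tT_t\mat Q$ becomes
\[
\mat P_1\tE=\tE\mat Q_2,\qquad \mat P_2\tE=\tF\mat Q_1+t\,\tG\mat Q_2 .
\]
Map each solution to the pair $(\mat P_1,\mat Q_2)$, which solves the first equation.
The kernel of this map does not depend on $t$.
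For $t=0$ the map is onto the solutions of the first equation, since we may take $\mat P_2=0$ and $\mat Q_1=0$.
Hence $h(\tT_1)\le h(\tT_0)$, and equality means that the map is also onto for $t=1$.
A preimage of $(\mat I,\mat I)$ then gives $\tG=\mat P_2\tE-\tF\mat Q_1$.
\end{proof}

\subsection{Proof of (3)$\Rightarrow$(4) in Theorem~\ref{thm:exact}}\label{sec:normal}
\begin{proof}
Use the coordinates of (F3), so that $C=\bigoplus_j\DD_j^{a_j\times b_j}$.
The two operator algebras consist of the blockwise left multiplications and the blockwise right multiplications.
The coordinate projections $\pi_j$ onto the blocks are the primitive central idempotents of either algebra, so taking adjoints permutes them.
Since $\pi_j^\dagger\pi_j\ne0$, we have $\pi_j^\dagger=\pi_j$.
The blocks are therefore mutually orthogonal.

Fix a block $\DD^{a\times b}$.
The matrices supported in its first column form a copy of $\DD^a$ that is invariant under left multiplications.
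On this copy, the commutant of the left multiplications is $\DD$, acting by right scalars, and it too is closed under adjoints.
A self-adjoint element of $\DD$ has a real eigenvalue, so it is a real scalar.
If $d\in\DD$ and $d^2=-1$, then $d+d^\dagger$ is a real scalar of trace zero, so $d^\dagger=-d$.
Thus $d^\dagger=\bar d$ for all $d\in\DD$.
Consequently $\|vd\|=|d|\,\|v\|$, and orthogonal complements of $\DD$-subspaces are $\DD$-subspaces.
So $\DD^a$ has a $\DD$-basis in which the norm is the standard one.

Change to this basis in the corresponding blocks of both $A$ and $C$.
The product is still matrix multiplication.
The adjoint of left multiplication by $\mat Y$ is a left multiplication, and its action on the first column shows that it is left multiplication by $\mat Y^H$.
Make the analogous change on the right, in $B$ and $C$; this does not affect the left multiplications.

Now the given inner product and the Frobenius inner product assign the same adjoints to all left and right multiplications.
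The Gram operator of the first relative to the second therefore commutes with all of them.
No proper nonzero subspace of $\DD^{a\times b}$ is invariant under all these multiplications, so the Gram operator has a single eigenspace and is a positive scalar.
Rescaling the coordinates of this block in $A$ and $C$ makes the scalar equal to one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{sec:gap}
\begin{proof}
Take a relation $\tU\star\tV=0$ that does not split, and form $\tT_t$ as in~\eqref{eq:curve}.
If $h(\tT_0)=h(\tT_1)$, then Lemma~\ref{lem:roth} and the end of the proof of Theorem~\ref{thm:rank} would produce a splitting idempotent.
Hence $h(\tT_0)\ge h(\tT_1)+1$.

Let $\tT_t^{(k)}$ be the block diagonal sum of $k$ copies of $\tT_t$.
The tensors $\tT_0^{(k)}$ and $\tT_1^{(k)}$ are concise, and $\tT_0^{(k)}$ lies in the closure of $X_{kr}$.
The function $h$ is additive over block diagonal sums, so
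\[
h(\tT_0^{(k)})-h(\tT_1^{(k)})\ge k .
\]
Deleting one row or column of $\tT$ removes a bounded number of equations and unknowns from the system $\mat P\tE=\tT\mat Q$.
It therefore changes $h(\tT)$ by at most a constant $\gamma>0$ that depends only on the size of $\tE$ and on $\dim C$.

Let $s$ be the rank of $\tT_0^{(k)}$.
In a factorization of a concise tensor, the rows of the left factor and the columns of the right factor are independent.
So $s\ge kr$, both tensors have factorizations of inner size $s$, and the factors can be extended to full ones.
Each of the two tensors is thus obtained from a product of full factors of inner size $s$ by deleting $(s-kr)(\alpha+\beta)$ rows and columns in total.
All such products are equivalent, so they have the same value of $h$.
Therefore $k\le2\gamma(\alpha+\beta)(s-kr)$, and we may take $\delta=1/(2\gamma(\alpha+\beta)r)$.
\end{proof}

\end{document}
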